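# A one-lemma proof of convergence and complexity for a variable-norm subspace trust-region method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brás, Martínez, and Raydan analyzed a trust-region method that minimizes a general model on a subspace, in a norm that may change at each iteration. We replace the nine lemmas of their analysis by a single one, whose proof compares trial steps with points of one ray. No Cauchy-point estimate is needed, and the same lines handle gradient and negative-curvature directions. The hypotheses are theirs: an objective function bounded below, Taylor-type error bounds, uniformly equivalent norms, and initial radii that are not too small. We recover the convergence of the gradients to zero, the $O(\epsilon_1^{-2})$ iteration bound for gradient tolerance $\epsilon_1$, and the $O(\epsilon_2^{-3})$ bound on the number of iterations whose subspace contains curvature at most $-\epsilon_2$. The explicit constants are the original ones, except in two formulas of the second-order theorem, which we show to be false as printed and prove in corrected form.

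**Keywords:** Smooth unconstrained minimization, trust-region strategies, subspace minimization, variable norms, worst-case complexity.

## 1 Introduction

This note concerns the problem

$$\min_{x\in\mathbb{R}^n} f(x), \tag{1}$$

with $f$ continuously differentiable and possibly nonconvex. To solve (1) for large $n$, Brás, Martínez, and Raydan [1] combined the separable cubic models of [7] with subspace minimization. Their theory is developed for a general trust-region algorithm. It consists of an asymptotic theorem and two complexity theorems, obtained from six first-order and three second-order lemmas.

Trust-region analyses usually estimate the model decrease at the Cauchy point, deduce that small radii are accepted, bound the radius from below, and add up the decreases of $f$. The process is then repeated for negative curvature; see, e.g., [2, 5] and the recent treatments [8, 9]. The shortest such analysis known to us is that of Curtis, Lubberts, and Robinson [6], for quadratic models in the Euclidean norm. It reaches the decrease of $f$ through four lemmas, each with a gradient case and a curvature case, and quotes the Cauchy estimate from [5]. Cartis, Gould, and Toint [3, 4] treat all orders together, using Taylor models and a criticality measure defined by global minimization on a ball. The results of [3, 4, 6] concern other algorithms and do not cover the general models of [1].

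In this work we derive the three theorems of [1], under their hypotheses, from one short lemma. The point is that a crude bound for the model along a ray already gives an acceptance threshold, and below this threshold the leading term of the bound automatically dominates. So the bound never has to be minimized. This removes the Cauchy estimate and its two regimes, which run through the first-order lemmas of [1]. What remains does not depend on the order, so the second chain of lemmas disappears too. The proofs use no external result.

The principle that small radii are accepted is classical [5], and measuring decrease of order $p$ against the $p$-th power of the radius comes from [3, 4]. Comparison with a fixed point of a ray is used for negative curvature in [1, Lemmas 2.7 and 2.9] and for the gradient in, e.g., [10, proof of Lemma 5]. Our contribution is the reduction of the whole analysis to this comparison, without loss in the constants.

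Section 2 contains the algorithm and the complete proof, with the theorems numbered as in [1]. Section 3 explains why two formulas of [1, Theorem 2.3] must be corrected. Section 4 collects final remarks.

## 2 Algorithm, convergence, and complexity

Fix $0<c_{min}<1<c_{max}$, and let $\mathcal F$ be the set of norms on $\mathbb R^n$ that satisfy

$$c_{min}\|z\|_2\le\|z\|\le c_{max}\|z\|_2\quad\text{for all } z\in\mathbb R^n. \tag{2}$$

Let $M(x,s)$ be a model of $f(x+s)-f(x)$, and write

$$T_1(x,s)=\nabla f(x)^Ts,\qquad T_2(x,s)=\nabla f(x)^Ts+\tfrac12 s^T\nabla^2f(x)s .$$

The assumptions of [1] are the following. The constants are positive, and the inequalities are required for all $x,s\in\mathbb R^n$ and all $\|\cdot\|\in\mathcal F$.

**Assumption A1.** $|M(x,s)-T_1(x,s)|\le\beta\|s\|^2$ and $f(x+s)-f(x)\le T_1(x,s)+\gamma\|s\|^2$.

**Assumption A2.** $f$ is twice continuously differentiable, $|M(x,s)-T_2(x,s)|\le\beta_2\|s\|^3$, and $f(x+s)-f(x)\le T_2(x,s)+\gamma_2\|s\|_2^3$.

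Put $\beta_1=\beta$, $\bar\gamma_1=\gamma$, and $\bar\gamma_2=\gamma_2/c_{min}^3$. For $p\in\{1,2\}$, Assumption A$p$ gives

$$M(x,s)\le T_p(x,s)+\beta_p\|s\|^{p+1},\qquad f(x+s)-f(x)\le M(x,s)+(\beta_p+\bar\gamma_p)\|s\|^{p+1}. \tag{3}$$

**Algorithm 2.1** (from [1])

The data are $\alpha\in(0,1/2]$, $\eta\in(0,1/2)$, $\delta_{max}>0$, and $x_0\in\mathbb R^n$. For $k=0,1,2,\dots$:

Step 1: **stop** if $x_k$ meets the chosen stopping criterion.

Step 2: **select** a subspace $S_k$ containing $\nabla f(x_k)$, a norm $\|\cdot\|_{x_k}\in\mathcal F$, and a radius $\delta=\delta_{zero,k}\in(0,\delta_{max}]$.

Step 3: **compute** a global minimizer $s$ of $M(x_k,\cdot)$ on $\{w\in S_k:\|w\|_{x_k}\le\delta\}$.

Step 4: **if**

$$f(x_k+s)\le f(x_k)+\alpha M(x_k,s), \tag{4}$$

**accept** $\delta$, set $\delta_k=\delta$ and $x_{k+1}=x_k+s$, and end the iteration. Otherwise **reject** $\delta$, replace it by a number in $[\eta\delta,(1-\eta)\delta]$, and return to Step 3.

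Each trial radius costs one evaluation of $f$, and derivatives are needed only at the iterates. Under either assumption $M(x_k,0)=0$, so $M(x_k,s)\le0$ and $\{f(x_k)\}$ is nonincreasing. Thus, if $f_{min}$ is a lower bound of $f$, every set $J$ of completed iterations satisfies

$$\sum_{k\in J}\,[f(x_k)-f(x_{k+1})]\le f(x_0)-f_{min}. \tag{5}$$

The following lemma carries the whole analysis. It turns a direction of descent of order $p$ into an acceptance threshold $r$ and a decrease of $f$.

**Lemma 2.1** *Let $p\in\{1,2\}$, let Assumption A$p$ hold, and suppose that the algorithm does not stop at $x_k$. Let $d\in S_k$ and $a,r>0$ satisfy $\|d\|_{x_k}\le1$,*

$$T_p(x_k,td)\le-at^p\ \text{ for all } t\ge0,\qquad\text{and}\qquad[(2-\alpha)\beta_p+\bar\gamma_p]\,r\le(1-\alpha)a. \tag{6}$$

*Then no radius $\delta\le r$ is rejected at iteration $k$, the iteration ends, and*

$$f(x_k)-f(x_{k+1})\ge\frac{\alpha a}{2}\min\{\delta_{zero,k},\eta r\}^p. \tag{7}$$

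**Proof.** Let $s$ be the trial step for a radius $\delta$. For $0\le t\le\delta$ the point $td$ is feasible at Step 3, so (3) and (6) give

$$M(x_k,s)\le M(x_k,td)\le(\beta_pt-a)\,t^p. \tag{8}$$

If $\delta\le r$, then (3), (8) with $t=\delta$, and (6) yield

$$\begin{aligned}f(x_k+s)-f(x_k)-\alpha M(x_k,s)&\le(1-\alpha)M(x_k,s)+(\beta_p+\bar\gamma_p)\delta^{p+1}\\&\le\big([(2-\alpha)\beta_p+\bar\gamma_p]\,\delta-(1-\alpha)a\big)\,\delta^p\le0,\end{aligned}$$

and $\delta$ is accepted. The radii decrease geometrically, so the iteration ends.

The accepted radius is either $\delta_{zero,k}$ or at least $\eta$ times a rejected one. Hence (8) applies to the accepted step with $t=\min\{\delta_{zero,k},\eta r\}$. By (6), $\beta_pt\le\beta_pr\le a/2$. So $M(x_k,s)\le-at^p/2$, and (4) gives (7). □

We first apply the lemma to the gradient. The constants of [1, (20)–(21)] can be written as

$$\kappa_1=\frac{\alpha}{2c_{max}},\qquad\kappa_2=\eta\sigma\kappa_1,\qquad\text{where}\quad\sigma=\frac{c_{min}^2}{c_{max}}\min\left\{\frac1{2\beta},\ \frac{1-\alpha}{(\beta+\gamma)c_{min}^2+(1-\alpha)\beta}\right\}.$$

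Let A1 hold and let $g_k=\nabla f(x_k)\ne0$. Take

$$p=1,\qquad d=-\frac{g_k}{c_{max}\|g_k\|_2},\qquad a=\frac{\|g_k\|_2}{c_{max}},\qquad r=\sigma\|g_k\|_2 .$$

Then $\|d\|_{x_k}\le1$ by (2), and $T_1(x_k,td)=-at$. Since $c_{min}<1$, the second entry of the minimum shows that $c_{max}\sigma\le(1-\alpha)/[(2-\alpha)\beta+\gamma]$, so (6) holds. Therefore no radius $\delta\le\sigma\|g_k\|_2$ is rejected, and

$$f(x_k)-f(x_{k+1})\ge\min\{\kappa_1\delta_{zero,k}\|g_k\|_2,\ \kappa_2\|g_k\|_2^2\}. \tag{9}$$

The asymptotic theorem follows at once.

**Theorem 2.1** *Let A1 hold, let $f$ be bounded below, and let Algorithm 2.1 stop exactly when $g_k=0$. Suppose that one of the following rules is used:*

1. *$\delta_{zero,k}\ge\delta_{min}$ for all $k$, with a fixed $\delta_{min}>0$;*
2. *$\delta_{zero,k}\ge\kappa_3\|g_k\|_2$ for all $k$, with a fixed $\kappa_3>0$.*

*Then the algorithm either stops at a stationary point or generates an infinite sequence with $g_k\to0$. Every limit point of that sequence is stationary.*

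**Proof.** Every iteration ends, by Lemma 2.1. If there are infinitely many, (5) shows that the left side of (9) tends to zero. Under either rule this forces $g_k\to0$. The last claim follows from the continuity of $\nabla f$. □

The same inequality gives the first-order complexity bounds.

**Theorem 2.2** *Let A1 hold, let $f\ge f_{min}$, and let Algorithm 2.1 stop exactly when $\|g_k\|_2\le\epsilon_1$, where $\epsilon_1>0$. Suppose that $\delta_{zero,k}\ge\kappa_3\|g_k\|_2$ for all $k$, with $\kappa_3>0$, and put $\kappa=\min\{\kappa_1\kappa_3,\kappa_2\}$. Then the algorithm stops after at most*

$$\left\lfloor\frac{f(x_0)-f_{min}}{\kappa\epsilon_1^2}\right\rfloor$$

*iterations. If also $\delta_{zero,k}\le\kappa_4\|g_k\|_2$ for all $k$, then $f$ is evaluated at most*

$$\left\lfloor\frac{n_1(f(x_0)-f_{min})}{\kappa\epsilon_1^2}+1\right\rfloor$$

*times, where $n_1$ is the least positive integer with $(1-\eta)^{n_1}\kappa_4\le\sigma/2$.*

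**Proof.** By (9), each iteration decreases $f$ by at least $\kappa\epsilon_1^2$, and (5) gives the first bound. Since $1-\eta>1/2$, the $n_1$-th radius of an iteration, if it is reached, is at most

$$(1-\eta)^{n_1-1}\kappa_4\|g_k\|_2\le\sigma\|g_k\|_2,$$

and so it is accepted. Each iteration thus costs at most $n_1$ evaluations. Adding the evaluation at $x_0$ gives the second bound. □

The condition that defines $n_1$ is exactly [1, (25)].

We now apply the lemma to a direction of negative curvature. The constants of [1, (47)–(48)] are

$$\kappa_5=\frac{\min\{1,\eta^2\kappa_6^2\}}{4c_{max}^2},\qquad\kappa_6=\frac{(1-\alpha)c_{min}^3}{4c_{max}^2(\beta_2+\gamma_2)}.$$

For $u>0$ we abbreviate $\ell(u)=\log u/\log(1-\eta)$.

**Theorem 2.3** *Let A2 hold, let $f\ge f_{min}$, and let $\epsilon_2>0$. Let $K$ be the set of iterations at which some $v_k\in S_k$ satisfies $\|v_k\|_2=1$ and $v_k^T\nabla^2f(x_k)v_k\le-\epsilon_2$.*

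1. *If $\delta_{zero,k}\ge\delta_{min}>0$ for all $k\in K$, then*
$$\#K\le\frac{f(x_0)-f_{min}}{\alpha\kappa_5\min\{\delta_{min}^2\epsilon_2,\epsilon_2^3\}}.$$

2. *If $\delta_{zero,k}\ge\kappa_7\epsilon_2$ for all $k\in K$, with $\kappa_7>0$, then*
$$\#K\le\frac{f(x_0)-f_{min}}{\alpha\kappa_5\min\{\kappa_7^2,1\}\,\epsilon_2^3}.$$

3. *Each iteration $k\in K$ evaluates $f$ at no more than $\max\{1,\,1+\lceil\ell(\kappa_6\epsilon_2/\delta_{max})\rceil\}$ trial points.*

**Proof.** For $k\in K$ take

$$p=2,\qquad d=\pm\frac{v_k}{c_{max}},\qquad a=\frac{\epsilon_2}{2c_{max}^2},\qquad r=\kappa_6\epsilon_2,$$

with the sign chosen so that $\nabla f(x_k)^Td\le0$. Then $\|d\|_{x_k}\le1$ and $T_2(x_k,td)\le-at^2$ for $t\ge0$. Since $(2-\alpha)\beta_2+\bar\gamma_2\le2(\beta_2+\gamma_2)/c_{min}^3$, condition (6) holds. Lemma 2.1 gives

$$f(x_k)-f(x_{k+1})\ge\frac{\alpha\epsilon_2}{4c_{max}^2}\min\{\delta_{zero,k},\eta\kappa_6\epsilon_2\}^2\ge\alpha\kappa_5\min\{\delta_{zero,k}^2\epsilon_2,\epsilon_2^3\}. \tag{10}$$

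Items 1 and 2 follow from (5) and (10). After $j$ rejections the radius is at most $(1-\eta)^j\delta_{max}$. This is at most $r$ once $j\ge\ell(\kappa_6\epsilon_2/\delta_{max})$, which proves item 3. □

The asymptotic second-order statement is a consequence. For its stopping test, $S_k$ is selected before Step 1.

**Corollary 2.1** *Let A1 and A2 hold and let $f$ be bounded below. Suppose that the initial radii obey a rule of Theorem 2.1 and, for each $\epsilon_2>0$, the hypothesis of item 1 or 2 of Theorem 2.3. (Rule 1 of Theorem 2.1 ensures both.) Let the algorithm stop exactly when $g_k=0$ and $\nabla^2f(x_k)$ is positive semidefinite on $S_k$. If it never stops, then*

$$g_k\to0\qquad\text{and}\qquad\liminf_{k\to\infty}v_k^T\nabla^2f(x_k)v_k\ge0$$

*for every choice of $v_k\in S_k$ with $\|v_k\|_2=1$. Moreover, $\nabla f(x_*)=0$ and $v^T\nabla^2f(x_*)v\ge0$ at each limit point $(x_*,v)$ of $\{(x_k,v_k)\}$.*

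**Proof.** Lemma 2.1 applies at every iteration, with $p=1$ or $p=2$, so every iteration ends. Inequality (9) is trivial when $g_k=0$, so $g_k\to0$ as in Theorem 2.1. The set $K$ is finite for each $\epsilon_2>0$, which gives the lower limit. The rest follows by continuity. □

## 3 Two formulas in the second-order theorem

Items 2 and 3 of Theorem 2.3 differ from the printed statement in [1]. This section, which the proofs above do not use, shows that changes are necessary.

The printed item 2 has $\min\{\kappa_7,1\}$ in place of $\min\{\kappa_7^2,1\}$, although the substitution made in its proof produces the square. After collecting logarithms, the printed bound in item 3 is $\lfloor B\rfloor$, where

$$B=\ell(\kappa_6\epsilon_2/\delta_{max})+\ell(\eta\omega).$$

Here $\omega=\delta_{min}/\delta_{max}$ under the hypothesis of item 1, and $\omega=\kappa_7^2\epsilon_2/\delta_{max}^2$ under that of item 2.

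### 3.1 A counterexample

For $0<h\le1/10$, let $f(u,v)=\cos v-\sin(2hu)$ and $M=T_2$. Use $S_k=\mathbb R^2$, the Euclidean norm, and

$$x_0=(0,0),\qquad\epsilon_2=1,\qquad\delta_{zero,k}=\delta_{min}=\delta_{max}=\kappa_7=h.$$

Assumptions A1 and A2 hold with $\beta=\gamma=1/(2c_{min}^2)$ and $\beta_2=\gamma_2=1$. So $\kappa_5$ and $\kappa_6$ do not depend on $h$. With $f_{min}=-2$ we have $f(x_0)-f_{min}=3$.

Suppose that $x_k=(kh,0)$ and $2h^2(k+1)\le1$. The gradient at $x_k$ is $(-\tau,0)$ and the Hessian is $\mathrm{diag}(\mu,-1)$, where $2h\cos1\le\tau\le2h$ and $0\le\mu\le4h^2$. In particular $k\in K$ and $\tau>(1+\mu)h$. For $\|s\|_2\le h$,

$$M(x_k,s)\ge-\tau s_1+\tfrac12(1+\mu)s_1^2-\tfrac12h^2,$$

with equality on the boundary. The right side is strictly decreasing in $s_1\in[-h,h]$, so the trial step is $s=(h,0)$. It decreases $f$ by at least $2h^2\cos1>h^2\ge-\alpha M(x_k,s)$, and is accepted.

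By induction, $\#K\ge\lfloor1/(2h^2)\rfloor$. For small $h$ this exceeds the printed bound $3/(\alpha\kappa_5h)$ of item 2, and it shows that the exponent 2 of $\kappa_7$ cannot be lowered. In the same example $\omega=1$ in both cases, so $B=\ell(\eta\kappa_6/h)$ is negative for small $h$. Hence the printed item 3 fails as well.

### 3.2 What remains of the printed bounds

The printed item 2 follows from the first inequality of (10) whenever $\kappa_7\ge\min\{1,\eta^2\kappa_6^2\}$.

As for item 3, the proof in [1] concerns $k\in K$ and guarantees acceptance only after at least $\ell(\eta\kappa_6\epsilon_2/\delta_{max})$ reductions. Our threshold $\ell(\kappa_6\epsilon_2/\delta_{max})$ is smaller. Moreover, since $1+\lceil z\rceil\le\lfloor z+2\rfloor$ for all real $z$, our bound is at most $\max\{1,\lfloor B\rfloor\}$ whenever $\ell(\eta\omega)\ge2$. This holds, in particular, if $\omega\le1/2$. We do not claim the printed formulas outside these ranges.

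## 4 Final remarks

We obtained the convergence and complexity theory of Algorithm 2.1 from inequality (8), used once on the boundary of the trust region and once at a point that is never excluded from it.

The brevity of the argument does not come from solving the subproblems exactly. Lemma 2.1 only needs a feasible trial step that is as good for the model as the points $td$ with $0\le t\le\delta$, which is a condition of Cauchy type. Likewise, the error bounds are used only at the iterates and for $s\in S_k$ with $\|s\|_{x_k}\le\delta_{max}$. This matters for models with cubic terms, for which A1 can hold on bounded sets of steps without holding globally.
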